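# The price of functional dependence in multiplicative deconvolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** A survival function on $\mathbb R_+$ is to be estimated from a stationary Bernoulli shift observed with independent multiplicative errors. Brenner Miguel and Phandoidaen showed that their spectral cut-off estimator keeps its i.i.d. rate when the square roots of the functional dependence coefficients are summable. We ask how slowly these coefficients may decay before this rate is lost, and what replaces it. For coefficients of order $k^{-a}$ in $L^p$ and densities of order at most $x^{\alpha-1}$, we determine the minimax risk over Mellin–Sobolev ellipsoids up to constants, for all $a>0$, $p\ge1$ and $\alpha\in[0,1]$. It is the sum of the i.i.d. rate and a dependence term with three regimes, and a data-driven cut-off attains it. The upper bound rests on a coupling inequality for conditional survival functions. This inequality also shows that, for a bounded marginal density and $p=2$, the empirical survival function is root-$n$ consistent and asymptotically Gaussian in $\mathbb L^2$ for every $a>1$.

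*Keywords:* survival analysis, multiplicative measurement errors, functional dependence measure, minimax theory, adaptivity, Cramér–von Mises statistic.

*MSC 2020:* Primary 62G05; secondary 62C20, 62M10, 60F05.

## 1 Introduction

Let $(X_j)$ be a stationary sequence of positive random variables with density $f$ and survival function $S$. We observe
$$Y_j=X_jU_j,\qquad j=1,\dots,n,$$
where the errors $U_j>0$ are i.i.d., independent of $(X_j)$, and have a known density $g$. The goal is to recover $S$ in mean integrated squared error.

Uniform errors give the multiplicative censoring model of Vardi [19]. General errors were treated with the Mellin transform in [1, 3], unknown error laws in [4], and density estimation for stationary processes in [8]. Our starting point is the work of Brenner Miguel and Phandoidaen [5]. For smoothness $s$ and errors of order $\gamma>1/2$, their spectral cut-off estimator of $S$ has risk $n^{-2s/(2s+2\gamma-1)}$. They prove this bound under sufficient conditions on the dependence, and they prove its optimality with independent data. This leaves open how much dependence the problem can bear.

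**Functional dependence measure.** Let $X_j=J(\varepsilon_j,\varepsilon_{j-1},\dots)$ with i.i.d. random vectors $\varepsilon_j$, and put $\mathcal G_j=\sigma(\varepsilon_l:l\le j)$. Take an independent copy $(\varepsilon_j')$ of $(\varepsilon_j)$. Let $X_k^*$ be obtained from $X_k$ by replacing $\varepsilon_0$ with $\varepsilon_0'$. Wu's coefficients [21] are
$$\delta_p(k)=\|X_k-X_k^*\|_p,\qquad k\ge0,$$
where $\|W\|_p=(\mathbb E|W|^p)^{1/p}$. The condition in [5] is $\sum_k\delta_1(k)^{1/2}<\infty$. For coefficients of order $k^{-a}$ it requires $a>2$.

We assume $\delta_p(k)\lesssim(k+1)^{-a}$ and $f(x)\lesssim x^{\alpha-1}$. The value $\alpha=1$ means a bounded density. Values $\alpha\in(0,1)$ allow the pole of a Gamma or Weibull law with decreasing hazard, and $\alpha=0$ stands for no restriction. Put
$$\bar p=\min\{p,2\},\qquad b=\Big(a-\frac1{\bar p}\Big)_+,\qquad \kappa=\min\Big\{2,\ p,\ \frac{p(1+2\alpha)}{p+\alpha}\Big\}.\tag{1.1}$$
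We show that, for $s\ge1$, the minimax risk is of exact order
$$n^{-2s/(2s+2\gamma-1)}+n^{-\kappa b}.\tag{1.2}$$
On one curve in the $(p,\alpha)$-plane the second term carries a logarithmic factor, which we also determine.

The three exponents in $\kappa$ have a simple meaning. The remote past can displace the whole sample by $\theta=n^{-b}$ in $L^p$. It may move every observation by $\theta$, at a cost $\theta^2$. It may move them by a constant with probability $\theta^p$, at a cost $\theta^p$. Or it may move by $h$ only the fraction $h^\alpha$ of observations below $h$, where $h^{p+\alpha}=\theta^p$, at a cost $h^{1+2\alpha}$. Mellin–Sobolev smoothness does not prevent the last possibility, since the norm decreases when a distribution is contracted towards zero.

**Earlier work on dependence.** That an i.i.d. rate can survive long memory is known for kernel estimators based on linear processes [12, 14] and for learning under mixing conditions [9]. Additive deconvolution with $\beta$- and $\tau$-dependent inputs is studied in [6]. We know of no earlier minimax lower bound for a marginal distribution that reflects the decay of $\delta_p$.

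For upper bounds, one can sum covariances by means of the coefficient $\tau$ of Dedecker and Prieur [11]. This yields the dependence term $n^{-b}$ for $b<1$, and so covers the cases where $\kappa=1$. For $p=2$ it needs $a>3/2$ to reach the root-$n$ rate. The limit theorems in [17, 22] hold in the stronger uniform norm, but require regular conditional distributions. We reach $a>1$ with no regularity beyond a bounded marginal density.

Our contributions are:

- a coupling inequality, which gives a variance bound and a central limit theorem for the empirical survival function (Lemma 2.1, Theorem 2.2, Corollary 2.3);
- matching upper and lower bounds of order (1.2) (Theorems 2.6 and 2.7);
- an oracle inequality under arbitrary dependence, by which the data-driven estimator of [5] attains (1.2) without knowledge of $s,p,a,\alpha$ (Theorem 3.1).

Section 2 contains the minimax theory, Section 3 the data-driven method and Section 4 examples. The proofs are collected in the Appendix.

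## 2 Minimax

Throughout, $\mathbb E(Y_1)<\infty$, and $\|\cdot\|$ is the norm of $\mathbb L^2=\mathbb L^2(\mathbb R_+)$. The letters $c,C$ denote positive constants that may change from line to line. They depend neither on $n$ nor on the particular process within a class.

**Mellin transform.** Write $\mathcal M_r[h](t)=\int_0^\infty x^{r-1+it}h(x)\,dx$. This transform turns the multiplicative convolution $(h*g)(y)=\int_0^\infty h(y/u)g(u)u^{-1}du$ into a product. The map $\mathcal M_{1/2}$ extends to $\mathbb L^2$, with
$$\|h\|^2=\frac1{2\pi}\int|\mathcal M_{1/2}[h](t)|^2dt.$$
Let $\Pi_k$ be the orthogonal projection that multiplies $\mathcal M_{1/2}[h]$ by $\mathbf 1_{[-k,k]}$, and put $S_k=\Pi_kS$. The Mellin–Sobolev norm is
$$|h|_s^2=\int(1+|t|)^{2s}|\mathcal M_{1/2}[h](t)|^2dt,$$
so that $\|S-S_k\|^2\le|S|_s^2k^{-2s}$. As in [5], the errors are smooth of order $\gamma$:

**[G1]** $\quad c(1+|t|)^{-\gamma}\le|\mathcal M_{3/2}[g](t)|\le C(1+|t|)^{-\gamma}$ for all $t\in\mathbb R$.

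**Estimation strategy.** Put
$$v(t)=\frac1{(1/2+it)\mathcal M_{3/2}[g](t)},\qquad \Delta_g(k)=\frac1{2\pi}\int_{-k}^k|v(t)|^2dt.$$
Then $\Delta_g(k)\asymp k^{2\gamma-1}$ for $k\ge1$ if $\gamma>1/2$, and $\Delta_g$ is bounded if $\gamma<1/2$. For $y>0$, let $\phi_k(y)\in\mathbb L^2$ be the real function whose transform $\mathcal M_{1/2}$ equals $y^{1/2+it}v(t)\mathbf 1_{[-k,k]}(t)$. The estimator of [5] and the unobserved empirical survival function are
$$\widehat S_k=\frac1n\sum_{j=1}^n\phi_k(Y_j),\qquad \widehat S_X=\frac1n\sum_{j=1}^n\mathbf 1_{(0,X_j)}.$$
Given $X=(X_j)$, the $\phi_k(Y_j)$ are independent with means $\Pi_k\mathbf 1_{(0,X_j)}$. Moreover $\|\phi_k(y)\|^2=y\Delta_g(k)$. Hence, as in [5, Theorem 2.2],
$$\mathbb E\|\widehat S_k-S\|^2\le\|S-S_k\|^2+\mathbb E(Y_1)\frac{\Delta_g(k)}n+\mathbb E\|\widehat S_X-S\|^2.\tag{2.1}$$
Only the last term involves the dependence.

**A coupling inequality.** The map $x\mapsto\mathbf 1_{(0,x)}$ is only Hölder continuous of order $1/2$ into $\mathbb L^2$. This explains the square roots in the condition of [5]. The loss can be avoided by comparing conditional laws instead of indicators. Replace the entire past by setting $X_m'=J(\varepsilon_m,\dots,\varepsilon_1,\varepsilon_0',\varepsilon_{-1}',\dots)$, and define
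$$\lambda(m)=\mathbb E\big(|X_m-X_m'|\,|S(X_m)-S(X_m')|\big),\qquad m\ge0.$$

**Lemma 2.1.** *For every $m\ge0$,*
$$\mathbb E\big\|\mathbb P(X_m>\cdot\mid\mathcal G_0)-S\big\|^2\le\lambda(m).$$

The lemma is related to Loeper's comparison of the $\dot H^{-1}$ and Wasserstein distances [15], and to the classical identity between the two when one law is uniform on an interval. Here the conditional law is arbitrary and may be discrete.

**Theorem 2.2.** *For every $n\ge1$,*
$$\mathbb E\|\widehat S_X-S\|^2\le\frac9n\bigg(\sum_{m=0}^{n-1}\sqrt{\frac{\lambda(m)}{m+1}}\bigg)^2.$$
*If the sum stays bounded as $n\to\infty$, then $\sqrt n(\widehat S_X-S)$ converges in distribution in $\mathbb L^2$ to a centred Gaussian element.*

The passage from Lemma 2.1 to Theorem 2.2 is a standard martingale argument, compare [7, 10, 16].

**Parametric rate.** For a bounded density, $\lambda(m)$ is at most quadratic in $X_m-X_m'$.

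**Corollary 2.3.** *Let $f$ be bounded and $\delta_2(k)\le d_k$, where $(d_k)$ is non-increasing and summable. Then, with a numerical constant $C$,*
$$\mathbb E\|\widehat S_X-S\|^2\le\frac{C\|f\|_\infty}n\Big(\sum_{k\ge0}d_k\Big)^2,$$
*and the central limit theorem of Theorem 2.2 holds.*

Up to the factor $C\|f\|_\infty$, this is the usual bound for the variance of the sample mean. If $\gamma<1/2$, it follows from (2.1) that $\widehat S_\infty$ has risk $O(1/n)$.

**Remark 2.4.** (a) Let $(X_j)$ be a real-valued Bernoulli shift with Lipschitz distribution function $F$ and $\delta_2(k)=O(k^{-a})$, $a>1$. Corollary 2.3 applies to $F(X_j)$. Hence the Cramér–von Mises statistic $n\int(\widehat F_n-F)^2dF$ converges in distribution.

(b) The root-$n$ bound fails at $a=1$. Take $X_j=\Phi(G_j)$, where $\Phi$ is the normal distribution function and $G_j$ is a standard Gaussian moving average with coefficients proportional to $1/(k+1)$. The covariances of $(X_j)$ are positive and not summable. Thus $n\,\mathbb E\|\widehat S_X-S\|^2\ge n\operatorname{Var}(n^{-1}\sum_jX_j)\to\infty$.

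(c) The proof of Theorem 2.2 also gives $\mathbb E\|\widehat S_X-S\|^2\le n^{-1}(\sum_{k\ge0}\delta_1(k)^{1/2})^2$. The logarithm in [5, Corollary 2.3 (F)] is therefore not needed.

**Non-parametric rate.** Fix $s,a,L>0$, $p\in[1,\infty)$ and $\alpha\in[0,1]$. Let $\mathbb F$ be the class of positive Bernoulli shifts with a marginal density such that

1. $|S|_s^2\le L$, $\ \mathbb E(X_1)\ge1/L$ and $\mathbb E(X_1^2)\le L$;
2. $\delta_p(k)\le L(k+1)^{-a}$ for all $k\ge0$;
3. if $\alpha>0$, then $f(x)\le Lx^{\alpha-1}$ for almost all $x>0$.

With $b$ and $\kappa$ from (1.1), define for $\theta\in(0,1]$
$$\omega(\theta)=\begin{cases}\theta^2\big(\log(e/\theta)\big)^{1-2/p}&\text{if }p>2\text{ and }\alpha=\frac p{2p-2},\\[2pt] \theta^\kappa&\text{otherwise.}\end{cases}$$
We call the first case *critical*. There the first and third entries of $\kappa$ coincide.

**Proposition 2.5.** *Let $b>0$. Uniformly over $\mathbb F$ we have $\lambda(m)\le C\omega((m+1)^{-b})$ and, for $n\ge2$,*
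$$\mathbb E\|\widehat S_X-S\|^2\le C\begin{cases}n^{-1}&\text{if }\kappa b>1,\\ n^{-1}(\log n)^3&\text{if }\kappa b=1,\\ \omega(n^{-b})&\text{if }\kappa b<1.\end{cases}$$

For $b=0$ the last bound is trivial, since $\mathbb E\|\widehat S_X-S\|^2\le\mathbb E(X_1)$. Put
$$R_n=n^{-2s/(2s+2\gamma-1)}+\omega(n^{-b}).$$
If $\gamma>1/2$, the first term dominates $n^{-1}(\log n)^3$. Inserting Proposition 2.5 into (2.1) therefore proves the upper bound.

**Theorem 2.6.** *Assume [G1] with $\gamma>1/2$, and let $k_n=\lfloor n^{1/(2s+2\gamma-1)}\rfloor$. Then*
$$\sup_{\mathbb F}\mathbb E\|\widehat S_{k_n}-S\|^2\le CR_n.$$

For the i.i.d. part of the lower bound we use, like [5], a second condition on the errors:

**[G2]** $\quad g$ has bounded support, $\mathbb E(U_1^{-1/2})<\infty$, and $|\mathcal M_{1/2}[g](t)|\le C(1+|t|)^{-\gamma}$ for all $t\in\mathbb R$.

**Theorem 2.7.** *There is $L_0=L_0(s,p,a)$ such that the following holds for $L\ge L_0$, all $n$, and all estimators $\widehat S$ based on $Y_1,\dots,Y_n$.*

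*(i) For any error distribution, including $U_j\equiv1$,*
$$\sup_{\mathbb F}\mathbb E\|\widehat S-S\|^2\ge c\,\omega(n^{-b}).$$

*(ii) If $s\ge1$ and [G2] holds with $\gamma>1/2$, then*
$$\sup_{\mathbb F}\mathbb E\|\widehat S-S\|^2\ge c\,n^{-2s/(2s+2\gamma-1)}.$$

Part (ii) adapts [5, Theorem 2.9] to the class $\mathbb F$ and to non-integer $s$ and $\gamma$. Together with part (i) and Theorem 2.6, it answers our question.

**Corollary 2.8.** *Assume [G1] and [G2] with $\gamma>1/2$, and let $s\ge1$ and $L\ge L_0$. Then*
$$\inf_{\widehat S}\sup_{\mathbb F}\mathbb E\|\widehat S-S\|^2\asymp R_n.$$
*Uniformly consistent estimation is possible if and only if $a>1/\bar p$. The i.i.d. rate is attainable if and only if*
$$a\ge a^*:=\frac1{\bar p}+\frac1\kappa\cdot\frac{2s}{2s+2\gamma-1},$$
*where the inequality must be strict in the critical case.*

For $\gamma<1/2$, or without errors, Proposition 2.5 and Theorem 2.7(i) show that the risk $O(1/n)$ is attainable if $\kappa b>1$, and that the minimax rate is $\omega(n^{-b})$ if $\kappa b<1$. In this parametric setting we have not determined the power of the logarithm at $\kappa b=1$.

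## 3 Data-driven method

The cut-off $k_n$ does not involve the dependence, but it does involve $s$. We remove this by the penalised contrast of [5]. Let
$$\mathcal K_n=\{k\in\{1,\dots,n\}:\Delta_g(k)\le n\Delta_g(1)\},\qquad\widehat\sigma_Y=\frac1n\sum_{j=1}^nY_j,$$
and choose
$$\widehat k\in\operatorname*{arg\,min}_{k\in\mathcal K_n}\big\{-\|\widehat S_k\|^2+\widehat{\mathrm{pen}}(k)\big\},\qquad\widehat{\mathrm{pen}}(k)=2\chi\widehat\sigma_Y\frac{\Delta_g(k)}n.$$
The oracle inequality in [5, Theorem 3.1] contains the variance of $n^{-1}\sum_jX_j$, which is controlled there through $\delta_2$. To cover $p<2$ we need a version in which the dependence enters only through $\widehat S_X$.

**Theorem 3.1.** *Assume [G1] with $\gamma>1/2$, $\mathbb E(U_1^2)<\infty$ and $\sup_uu^2g(u)<\infty$. Let $X_1,\dots,X_n$ be identically distributed with an arbitrary joint law, $\mathbb E(X_1)\ge1/L$ and $\mathbb E(X_1^2)\le L$. For $\chi\ge96$ and $n\ge2$,*
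$$\mathbb E\|\widehat S_{\widehat k}-S\|^2\le C\bigg\{\min_{k\in\mathcal K_n}\Big(\|S-S_k\|^2+\frac{\Delta_g(k)}n\Big)+\mathbb E\|\widehat S_X-S\|^2+\frac{(\log n)^2}n\bigg\},$$
*where $C$ depends only on $g$, $L$ and $\chi$.*

Since $k_n\in\mathcal K_n$ for all large $n$, Proposition 2.5 gives adaptivity.

**Corollary 3.2.** *Let $g$ and $\chi$ be as in Theorem 3.1. For all $s,p,a,\alpha$ and $L$,*
$$\sup_{\mathbb F}\mathbb E\|\widehat S_{\widehat k}-S\|^2\le CR_n.$$

## 4 Examples

**Beta errors.** For an integer $\gamma\ge1$, the density $g(u)=\gamma(1-u)^{\gamma-1}\mathbf 1_{(0,1)}(u)$ has $\mathcal M_r[g](t)=\prod_{j=1}^\gamma j/(r-1+j+it)$. It satisfies all our assumptions. The table lists the dependence term for $a>1/\bar p$. Its last column gives the threshold $a^*$ for multiplicative censoring ($\gamma=1$) with $s=2$, where the i.i.d. rate is $n^{-4/5}$.

| Moment | Density | $\kappa$ | Dependence term | $a^*$ |
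|---|---|---|---|---|
| $p=1$ | any $\alpha$ | $1$ | $n^{-(a-1)}$ | $9/5$ |
| $1<p<2$ | $\alpha=1$ | $p$ | $n^{-(ap-1)}$ | $9/(5p)$ |
| $p\ge2$ | $\alpha=0$ | $1$ | $n^{-(a-1/2)}$ | $13/10$ |
| $p=2$ | $\alpha=1/2$ | $8/5$ | $n^{-(8a-4)/5}$ | $1$ |
| $p\ge2$ | $\alpha=1$ | $2$ | $n^{-(2a-1)}$ | $9/10$ |

For $p=1$ we have $a^*\to2$ as $s\to\infty$. So the exponent $2$ required in [5] is the best one that uses only $\delta_1$ and serves all $s$. For each fixed $s$ a smaller exponent suffices.

**A moving average with discrete innovations.** Let $X_j=\sum_{k\ge0}(k+1)^{-a}\varepsilon_{j-k}$ with $a>1$ and fair coin tosses $\varepsilon_j\in\{0,1\}$. The conditional laws given the past are discrete. The characteristic function of $X_1$ has modulus
$$\prod_{k\ge1}|\cos(tk^{-a}/2)|\le C\exp(-c|t|^{1/a}),$$
as one sees by keeping the factors with $k^a\ge|t|$. Hence $f$ is smooth and compactly supported, and $|S|_s<\infty$ for every $s$. Corollaries 2.3 and 3.2 give the central limit theorem and the i.i.d. rates for all $a>1$. For $a\le2$ this process violates the condition $\sum_k\delta_1(k)^{1/2}<\infty$.

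## 5 Appendix

### 5.1 Useful inequalities

The first lemma is standard.

**Lemma 5.1.** *For $p\in[1,\infty)$ and $m\ge0$, $\ \|X_m-X_m'\|_p\le C\big(\sum_{k\ge m}\delta_p(k)^{\bar p}\big)^{1/\bar p}$, where $C$ depends only on $p$.*

*Proof.* Let $\mathcal H_k=\sigma(\varepsilon_m,\dots,\varepsilon_{m-k+1})$, with $\mathcal H_0$ trivial. The martingale difference $D_k=\mathbb E(X_m|\mathcal H_{k+1})-\mathbb E(X_m|\mathcal H_k)$ is the conditional expectation, given $\mathcal H_{k+1}$, of the change in $X_m$ caused by resampling $\varepsilon_{m-k}$. Thus $\|D_k\|_p\le\delta_p(k)$. We have $X_m-\mathbb E(X_m|\mathcal H_m)=\sum_{k\ge m}D_k$. The inequalities of von Bahr and Esseen [20] for $p\le2$ and of Burkholder [2] for $p\ge2$ give $\|\sum_kD_k\|_p^{\bar p}\le C\sum_k\|D_k\|_p^{\bar p}$. Finally, $X_m'-\mathbb E(X_m|\mathcal H_m)$ has the same law as $X_m-\mathbb E(X_m|\mathcal H_m)$. ∎

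The second is the integrated form of Talagrand's inequality; see [13] and [5, Lemma 5.1].

**Lemma 5.2.** *Let $W_1,\dots,W_n$ be independent elements of a separable real Hilbert space, and let $\overline W=n^{-1}\sum_j(W_j-\mathbb EW_j)$. Suppose that*
$$\|W_j\|\le M,\qquad\mathbb E\|\overline W\|\le\Psi,\qquad\sup_{\|h\|\le1}\frac1n\sum_j\operatorname{Var}\langle W_j,h\rangle\le\nu.$$
*Then, with numerical constants $c$ and $C$,*
$$\mathbb E\big(\|\overline W\|^2-6\Psi^2\big)_+\le C\Big(\frac\nu ne^{-cn\Psi^2/\nu}+\frac{M^2}{n^2}e^{-cn\Psi/M}\Big).$$

### 5.2 Proofs of Section 2

**Proof of Lemma 2.1.** If $W$ is uniform on $(0,1)$ and $A$ is any event, then
$$\mathbb E(W\mathbf 1_A)=\int_0^1\mathbb P(A,\,W>u)\,du\ge\int_0^1(\mathbb P(A)-u)_+du=\tfrac12\mathbb P(A)^2.$$
Put $T(x)=\mathbb P(X_m>x|\mathcal G_0)$. The variable $W=S(X_m')$ is uniform and independent of $\mathcal G_0$. Apply the inequality conditionally on $\mathcal G_0$ with $A=\{X_m>x\}$, integrate over $x$ and take expectations. This gives
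$$2\,\mathbb E\big(X_mS(X_m')\big)\ge\mathbb E\|T\|^2.$$
On the other hand, $\mathbb E(S(X_m)\mathbf 1_{\{X_m>x\}})=S(x)^2/2$, and so $2\,\mathbb E(X_mS(X_m))=\|S\|^2$. Since $\mathbb ET=S$,
$$\mathbb E\|T-S\|^2=\mathbb E\|T\|^2-\|S\|^2\le2\,\mathbb E\big[X_m(S(X_m')-S(X_m))\big].$$
The pair $(X_m,X_m')$ is exchangeable. The right-hand side therefore equals $\mathbb E[(X_m-X_m')(S(X_m')-S(X_m))]$, which is $\lambda(m)$ because $S$ is non-increasing. ∎

**Proof of Theorem 2.2 and Remark 2.4(c).** For a random element $\xi$ of $\mathbb L^2$ write $\|\xi\|_*=(\mathbb E\|\xi\|^2)^{1/2}$. Let $\xi_j=\mathbf 1_{(0,X_j)}-S$ and $P_j=\mathbb E(\cdot|\mathcal G_j)-\mathbb E(\cdot|\mathcal G_{j-1})$, and put
$$r_m=\|\mathbb E(\xi_m|\mathcal G_0)\|_*,\qquad\pi_k=\|P_0\xi_k\|_*,\qquad\Sigma_n=\sum_{m=0}^{n-1}\frac{r_m}{\sqrt{m+1}}.$$
Stationarity gives $\pi_k^2=r_k^2-r_{k+1}^2$. The sequence $(r_m)$ is non-increasing and tends to zero by the zero-one law. Lemma 2.1 states that $r_m^2\le\lambda(m)$.

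For any $N$ we have $\xi_j=\sum_{k<N}P_{j-k}\xi_j+\mathbb E(\xi_j|\mathcal G_{j-N})$. For fixed $k$, the terms $P_{j-k}\xi_j$ are orthogonal in $j$. Hence
$$\sqrt n\,\|\widehat S_X-S\|_*\le\sum_{k<N}\pi_k+\sqrt n\,r_N.\tag{5.1}$$
Now $\pi_0+\pi_1\le2r_0$. For $l\ge1$, the Cauchy–Schwarz inequality and monotonicity give
$$\sum_{2^l\le k<2^{l+1}}\pi_k\le2^{l/2}r_{2^l}\le2\sum_{2^{l-1}\le m<2^l}\frac{r_m}{\sqrt{m+1}}.$$
Thus $\sum_{k<n}\pi_k\le2\Sigma_n$. Also $\sqrt n\,r_n\le\Sigma_n$. Taking $N=n$ in (5.1) proves the variance bound.

For the remark, note that $P_0\xi_k=\mathbb E(\mathbf 1_{(0,X_k)}-\mathbf 1_{(0,X_k^*)}|\mathcal G_0)$. Hence $\pi_k^2\le\delta_1(k)$, and we let $N\to\infty$ in (5.1).

If $\Sigma_n$ is bounded, then $\sum_k\pi_k<\infty$. The $D_j=\sum_{k\ge0}P_j\xi_{j+k}$ are then stationary ergodic martingale differences with $\|D_0\|_*<\infty$, and
$$\Big\|\sum_{j=1}^n(\xi_j-D_j)\Big\|_*\le\sum_{k\ge0}\sqrt{2\min\{k,n\}}\,\pi_k=o(\sqrt n).$$
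Let $Q_d$ project on the first $d$ vectors of an orthonormal basis. By the Billingsley–Ibragimov martingale central limit theorem, $n^{-1/2}\sum_jQ_dD_j$ is asymptotically Gaussian with the covariance of $Q_dD_0$. The remainder has second moment $\|D_0-Q_dD_0\|_*^2$ for every $n$, and this tends to zero as $d\to\infty$. The central limit theorem follows. ∎

**Proof of Corollary 2.3.** By Lemma 5.1,
$$\lambda(m)\le\|f\|_\infty\|X_m-X_m'\|_2^2\le C\|f\|_\infty\sum_{k\ge m}d_k^2.$$
For $2^l\le m+1<2^{l+1}$, monotonicity gives $(\sum_{k\ge m}d_k^2)^{1/2}\le\sum_{j\ge l}2^{j/2}d_{2^j-1}$. The sum in Theorem 2.2 is therefore at most $C\|f\|_\infty^{1/2}$ times
$$\sum_{l\ge0}2^{l/2}\sum_{j\ge l}2^{j/2}d_{2^j-1}\le C\sum_{j\ge0}2^jd_{2^j-1}\le C\sum_{k\ge0}d_k.\qquad∎$$

**Proof of Proposition 2.5.** Put $\theta=(m+1)^{-b}$ and
$$D=|X_m-X_m'|,\qquad V=\min\{X_m,X_m'\},\qquad\Gamma=|S(X_m)-S(X_m')|.$$
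Then $\lambda(m)=\mathbb E(D\Gamma)$, and $\|D\|_p\le C\theta$ by Lemma 5.1. If $\alpha=0$, then $\kappa=1$ and $\lambda(m)\le\mathbb E(D)\le C\theta$.

Let $\alpha>0$. The density bound gives $\Gamma\le C\min\{1,D^\alpha,DV^{\alpha-1}\}$. If $p\le1+\alpha$, this implies $\Gamma\le CD^{p-1}$, and so $\lambda(m)\le C\theta^p\le C\omega(\theta)$.

Now let $p>1+\alpha$. We use
$$\Gamma\le CD^\beta V^{\alpha-\beta}\qquad\text{for every }\beta\in[\alpha,1].\tag{5.2}$$
Put $h=\theta^{p/(p+\alpha)}$, so that $h^{1+2\alpha}\le\omega(\theta)$. The density of $V$ is at most $2f$, whence $\mathbb P(V\le h)\le Ch^\alpha$. By (5.2) with $\beta=\alpha$ and Hölder's inequality,
$$\mathbb E(D\Gamma\mathbf 1_{\{V\le h\}})\le C\theta^{1+\alpha}h^{\alpha(1-(1+\alpha)/p)}=Ch^{1+2\alpha}.$$
If $p\le2$, the choice $\beta=p-1$ gives
$$\mathbb E(D\Gamma\mathbf 1_{\{V>h\}})\le C\theta^ph^{1+\alpha-p}=Ch^{1+2\alpha}.$$
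If $p>2$, take $\beta=1$ and put $\rho=p/(p-2)$. By Hölder's inequality,
$$\mathbb E(D\Gamma\mathbf 1_{\{V>h\}})\le C\theta^2\Big(1+\int_h^1x^{\alpha-1-(1-\alpha)\rho}dx\Big)^{1/\rho}.$$
The number $\alpha-(1-\alpha)\rho$ has the sign of $\alpha-p/(2p-2)$. If it is positive, the bound is $C\theta^2$. If it is zero, the bound is $C\theta^2(\log(e/\theta))^{1-2/p}$. If it is negative, the bound is $C\theta^2h^{\alpha/\rho-1+\alpha}=Ch^{1+2\alpha}$.

So $\lambda(m)\le C\omega(\theta)$ in all cases. The second claim follows by summation in Theorem 2.2. ∎

**Proof of Theorem 2.7(i).** We compare an i.i.d. sequence with a perturbed one. The perturbation is governed by a slowly varying process that may be zero throughout the observation period.

A *switch* is a Bernoulli shift $Z_j\in[0,1]$, with innovations $e_j$, that depends only on $e_j,\dots,e_{j-20n+1}$. Denote its dependence coefficients by $\delta_p^Z$, and let $\Omega_0=\{Z_1=\dots=Z_n=0\}$.

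Let $h_l=4^{-l}$ for $l\ge0$. Choose amplitudes $\eta_l\in[0,1]$ and finitely supported probability weights $w_l\le h_l^\alpha$ with $w_0\ge1/2$. Let $\zeta_j$ have a fixed $C^\infty$ density $\varphi$ supported in $[1,2]$, and let $\mathbb P(I_j=l)=w_l$. Take innovations $\varepsilon_j=(\zeta_j,I_j,e_j)$ with independent components, and define
$$X_j^{(\tau)}=\zeta_jh_{I_j}(1+\tau\eta_{I_j}Z_j),\qquad\tau\in\{0,1\}.$$
The size and the effect of the perturbation are measured by
$$A=\Big(\sum_lw_lh_l^p\eta_l^p\Big)^{1/p},\qquad B=\sum_lw_l^2h_l\eta_l^2.$$
Let $C_p\ge1$ be twice the $L^p$ norm of a standard normal variable. The next two lemmata are proved below.

**Lemma 5.3.** *Suppose that $A\,\delta_p^Z(k)\le C_pn^{-a}$ for all $k\ge1$. Then both processes belong to $\mathbb F$ for $L\ge L_0(s,p,a)$. Under one of them, any given estimator has risk at least $\mathbb P(\Omega_0)(\mathbb EZ_1)^2B/12$.*

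**Lemma 5.4.** *(a) For each $q\in(0,1/2]$ there is a switch with $\mathbb EZ_1\ge1/2$, $\mathbb P(\Omega_0)\ge q/4$ and $\delta_p^Z\le(q/n)^{1/p}$.*

*(b) There is a switch with $\mathbb EZ_1\ge0.15$, $\mathbb P(\Omega_0)\ge0.05$ and $\delta_p^Z\le C_pn^{-1/2}$.*

Put $\theta=n^{-b}$ and $h=\theta^{p/(p+\alpha)}$, and note that $\theta n^{-1/\bar p}\le n^{-a}$. Use switch (a) with $q=1/2$ if $p\le2$, and switch (b) if $p>2$. Then every choice with $A\le\theta$ yields the lower bound $cB$. Below, unspecified weights and amplitudes are zero, except that $w_0$ takes the remaining mass.

*A small shift.* Take $w_0=1$ and $\eta_0=\theta$. Then $A=\theta$ and $B=\theta^2$.

*A shift near the origin.* Let $l\ge1$ be minimal with $h_l\le h$, so that $h_l\ge h/4$. Take $w_l=h_l^\alpha/2$ and $\eta_l=1$. Then $A^p\le h^{p+\alpha}=\theta^p$ and $B\ge ch^{1+2\alpha}$.

*The critical case.* Let $N$ be maximal with $h_N\ge h$. If $N=0$, then $\theta$ is bounded below and the first choice suffices. Otherwise $N\asymp\log(e/\theta)$, and for $1\le l\le N$ we take
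$$w_l=h_l^\alpha/2,\qquad\eta_l=\theta N^{-1/p}h_l^{-(p+\alpha)/p}\le1.$$
Since $\alpha>1/2$, we have $w_0\ge1/2$. Moreover $A^p=\theta^p/2$. The relation $2\alpha(1-1/p)=1$ gives $B=\theta^2N^{1-2/p}/4$.

*A rare event.* For $p<2$ take $w_0=\eta_0=1$, so that $A=B=1$, and use instead switch (a) with $q=\theta^p/2$. Then $\delta_p^Z\le\theta n^{-1/p}\le n^{-a}$. Lemma 5.3 gives the lower bound $c\theta^p$.

The largest of these bounds is at least $c\,\omega(\theta)$. ∎

**Proof of Theorem 2.7(ii).** We use i.i.d. sequences. Let $\psi\not\equiv0$ be the $\lceil\gamma\rceil$-th derivative of a function in $C_c^\infty((0,1))$. Its Fourier transform $\widehat\psi$ decays rapidly and is $O(|u|^\gamma)$ at zero. Put $K=\lceil n^{1/(2s+2\gamma-1)}\rceil$ and, for $\tau\in\{0,1\}^K$,
$$\psi_l(x)=x^{1/2}\psi(K\log x-l),\qquad S_\tau(x)=e^{-x}+\epsilon K^{-s}\sum_{l=0}^{K-1}\tau_l\psi_l(x).$$
The $\psi_l$ have disjoint supports in $[1,e]$ and satisfy $\|\psi_l\|^2\ge c/K$ and $|\psi_l'|\le CK$. Since $s\ge1$, for small $\epsilon$ the function $f_\tau=-S_\tau'$ is a density lying between $e^{-x}/2$ and $2e^{-x}$.

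The function $\mathcal M_{1/2}[\sum_l\tau_l\psi_l]$ is the Fourier transform of $e^u\sum_l\tau_l\psi(Ku-l)$. The latter is supported in $[0,1]$, and its $r$-th derivative is $O(K^r)$. Hence $|\sum_l\tau_l\psi_l|_r\le CK^r$ for integers $r\ge0$, and by Hölder's inequality also for $r=s$. Thus, for small $\epsilon$ and $L\ge L_0$, all these i.i.d. sequences lie in $\mathbb F$.

Integration by parts gives $|\mathcal M_{1/2}[\psi_l'](t)|=|1/2-it|\,K^{-1}|\widehat\psi(t/K)|$. By Plancherel's identity and [G2],
$$\|\psi_l'*g\|^2\le\frac CK\int(1+K|u|)^{2-2\gamma}|\widehat\psi(u)|^2du\le CK^{1-2\gamma}\int\frac{(1+|u|)^2}{|u|^{2\gamma}}|\widehat\psi(u)|^2du,$$
and the last integral is finite. Let $g$ be supported in $[0,d]$. Then $\psi_l'*g$ vanishes beyond $de$, while for $y\le de$
$$(f_\tau*g)(y)\ge\frac12\int_0^dg(u)u^{-1}\exp(-de/u)\,du>0.$$
So if $\tau$ and $\tau'$ differ in one coordinate, the $\chi^2$-divergence between $f_\tau*g$ and $f_{\tau'}*g$ is at most $C\epsilon^2K^{1-2s-2\gamma}\le C\epsilon^2/n$. For small $\epsilon$, the laws of the two samples are within total variation distance $1/2$. Assouad's lemma [18, Theorem 2.12] then bounds the maximal risk from below by
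$$cK\cdot\epsilon^2K^{-2s}\min_l\|\psi_l\|^2\ge cK^{-2s}.\qquad∎$$

**Proofs of the lemmata.**

*Proof of Lemma 5.3.* We have $X_j^{(\tau)}\le4$ and $\mathbb EX_j^{(\tau)}\ge1/2$. Let $S_\zeta$ be the survival function of $\zeta_1$. Its transform $\mathcal M_{3/2}[\varphi](t)/(1/2+it)$ decays rapidly, so $|S_\zeta|_s<\infty$. The survival function $S^{(\tau)}$ of $X_1^{(\tau)}$ is a mixture of functions $S_\zeta(\cdot/r)$ with $r\le2$, and $|S_\zeta(\cdot/r)|_s=\sqrt r\,|S_\zeta|_s$. By Minkowski's inequality, $|S^{(\tau)}|_s\le\sqrt2\,|S_\zeta|_s$.

Given $I_1=l$, the variable $X_1^{(\tau)}$ lies in $[h_l,4h_l]$ and has density at most $\|\varphi\|_\infty/h_l$. These intervals have disjoint interiors. On the $l$-th one, the marginal density is therefore at most
$$\|\varphi\|_\infty h_l^{\alpha-1}\le4\|\varphi\|_\infty x^{\alpha-1}.$$

Clearly $\delta_p(0)\le4$. For $k\ge1$, resampling $\varepsilon_0$ changes $X_k^{(\tau)}$ only through $Z_k$, which is independent of $(\zeta_k,I_k)$. Hence $\delta_p(k)\le2A\,\delta_p^Z(k)$. This vanishes for $k\ge20n$ and is otherwise at most $2C_p20^a(k+1)^{-a}$. So both processes belong to $\mathbb F$.

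Next, $S^{(1)}-S^{(0)}=\sum_lw_lH_l(\cdot/h_l)$, where
$$H_l(x)=\mathbb P(\zeta_1(1+\eta_lZ_1)>x)-\mathbb P(\zeta_1>x).$$
The function $H_l$ vanishes outside $[1,4]$ and has integral $\eta_l\,\mathbb E\zeta_1\,\mathbb EZ_1\ge\eta_l\,\mathbb EZ_1$. The Cauchy–Schwarz inequality and the disjoint supports give
$$\|S^{(1)}-S^{(0)}\|^2\ge(\mathbb EZ_1)^2B/3.$$

The event $\Omega_0$ is independent of $(\zeta_j,I_j,U_j)_j$, and on it the two observed samples coincide. Their laws therefore satisfy $\mathbb P_1\ge\mathbb P(\Omega_0)\,\mathbb P_0$. Consequently
$$\mathbb E_0\|\widehat S-S^{(0)}\|^2+\mathbb E_1\|\widehat S-S^{(1)}\|^2\ge\tfrac12\mathbb P(\Omega_0)\|S^{(1)}-S^{(0)}\|^2,$$
which proves the claim. ∎

*Proof of Lemma 5.4.* (a) Let $e_j$ be Bernoulli with parameter $q/(2n)$, and set $Z_j=\prod_{k=0}^{2n-1}(1-e_{j-k})$. Then $\mathbb EZ_1\ge1-q$ and $\delta_p^Z(k)^p\le\mathbb P(e_0\ne e_0')\le q/n$. The event $\Omega_0$ occurs as soon as one of $e_{1-n},\dots,e_0$ equals one. Hence $\mathbb P(\Omega_0)\ge1-\exp(-q/2)\ge q/4$.

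(b) Let $e_j$ be standard normal, and set
$$G_j=(20n)^{-1/2}\sum_{k=0}^{20n-1}e_{j-k},\qquad Z_j=\min\{1,(G_j)_+\}.$$
The bound on $\delta_p^Z$ is immediate, and $\mathbb EZ_1\ge\mathbb P(G_1\ge1)>0.15$. For $j\le n$, the differences $G_j-G_0=(20n)^{-1/2}\sum_{l=1}^j(e_l-e_{l-20n})$ are partial sums of independent centred variables, with variance at most $0.1$. By Kolmogorov's inequality,
$$\mathbb P(\Omega_0)\ge\mathbb P(G_0\le-1)-\mathbb P\big(\max_{1\le j\le n}|G_j-G_0|\ge1\big)\ge0.05.\qquad∎$$

### 5.3 Proof of Section 3

**Proof of Theorem 3.1.** We follow [5] in applying Talagrand's inequality conditionally on $X$. The truncation and the treatment of the random penalty are different.

Let $K=\max\mathcal K_n$, $E_X=\|\widehat S_X-S\|$ and $N_k=\widehat S_k-\Pi_k\widehat S_X$. For $k\in\mathcal K_n$,
$$\|\widehat S_k-S\|^2=\|S\|^2-\|\widehat S_k\|^2+2\langle\widehat S_k,\widehat S_K-S\rangle.$$
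With $l=\max\{k,\widehat k\}$, the definition of $\widehat k$ therefore gives
$$\|\widehat S_{\widehat k}-S\|^2\le\|\widehat S_k-S\|^2+\widehat{\mathrm{pen}}(k)-\widehat{\mathrm{pen}}(\widehat k)+2\|\widehat S_{\widehat k}-\widehat S_k\|\,\|\widehat S_l-S_l\|.$$
The last term is at most $\frac12\|\widehat S_{\widehat k}-S\|^2+\frac12\|\widehat S_k-S\|^2+8\|N_l\|^2+8E_X^2$. Since $\widehat{\mathrm{pen}}(l)\le\widehat{\mathrm{pen}}(k)+\widehat{\mathrm{pen}}(\widehat k)$ and $\chi\ge96$, we obtain
$$\|\widehat S_{\widehat k}-S\|^2\le3\|\widehat S_k-S\|^2+4\widehat{\mathrm{pen}}(k)+16E_X^2+16\,\Xi,$$
where
$$\Xi=\max_{l\in\mathcal K_n}\Big(\|N_l\|^2-24\widehat\sigma_Y\frac{\Delta_g(l)}n\Big)_+.$$
In view of (2.1), it remains to show that $\mathbb E\,\Xi\le C(\mathbb E(E_X^2)+(\log n)^2/n)$.

Write $\sigma_X=\mathbb E(X_1)$, $\sigma_Y=\mathbb E(Y_1)$ and $\widehat\sigma_X=n^{-1}\sum_jX_j$. The numbers $\sigma_X$ and $\sigma_Y$ are bounded above and below in terms of $g$ and $L$. Put
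$$\overline\sigma=\mathbb E(\widehat\sigma_Y|X)=\mathbb E(U_1)\widehat\sigma_X,\qquad\widetilde\sigma=\max\{\overline\sigma,\sigma_Y/2\},\qquad y_n=\frac{c_0n\sigma_Y}{(\log n)^2},$$
with a small numerical constant $c_0$. Split $N_l=N_l'+N_l''$, where $N_l'$ is the conditionally centred average of the $\phi_l(Y_j)\mathbf 1_{\{Y_j\le y_n\}}$. Since $\|N_l''\|\le\|N_K''\|$ and $\Delta_g(l)\le n\Delta_g(1)$,
$$\Xi\le2\sum_{l\in\mathcal K_n}\Big(\|N_l'\|^2-6\widetilde\sigma\frac{\Delta_g(l)}n\Big)_++2\|N_K''\|^2+12\Delta_g(1)(\widetilde\sigma-2\widehat\sigma_Y)_+.\tag{5.3}$$

*First term.* We apply Lemma 5.2 given $X$, with $M^2=y_n\Delta_g(l)$ and $\Psi^2=\widetilde\sigma\Delta_g(l)/n$. To find $\nu$, let $\|h\|\le1$. By Plancherel's identity, $\langle\phi_l(y),h\rangle=y^{1/2}Q(\log y)$ for a function $Q$ with
$$\int Q^2\le\sup_{|t|\le l}|v(t)|^2\le Cl^{(2\gamma-2)_+}.$$
Hence, for $x>0$,
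$$\mathbb E\langle\phi_l(xU_1),h\rangle^2=x\int_0^\infty u^2g(u)\,Q(\log(xu))^2\frac{du}u\le Cx\,l^{(2\gamma-2)_+}.$$
We may thus take $\nu=C\widetilde\sigma l^{(2\gamma-2)_+}$. Then
$$\frac{n\Psi^2}\nu\ge c\,l^{\min\{1,2\gamma-1\}},\qquad\frac{n\Psi}M\ge\frac{\log n}{\sqrt{2c_0}},\qquad\frac{M^2}{n^2}\le C.$$
Choose $c_0$ so that the second exponential in Lemma 5.2 is at most $n^{-2}$. Summing over $l\le n$ shows that the first term of (5.3) has expectation at most $C(\mathbb E\widetilde\sigma+1)/n\le C/n$.

*Second term.* By conditional independence,
$$\mathbb E\|N_K''\|^2\le\frac{\Delta_g(K)}n\,\mathbb E(Y_1\mathbf 1_{\{Y_1>y_n\}})\le\Delta_g(1)\frac{\mathbb E(Y_1^2)}{y_n}\le C\frac{(\log n)^2}n.$$

*Third term.* On $\{\widehat\sigma_X\ge\sigma_X/2\}$ we have $\widetilde\sigma=\overline\sigma$, and Chebyshev's inequality gives
$$\mathbb E\big((\widetilde\sigma-2\widehat\sigma_Y)_+\,\big|\,X\big)\le\overline\sigma\,\mathbb P(\widehat\sigma_Y<\overline\sigma/2\,|\,X)\le\frac8{\sigma_Y}\operatorname{Var}(\widehat\sigma_Y|X).$$
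The expectation of the right-hand side is at most $8\,\mathbb E(Y_1^2)/(n\sigma_Y)$.

On the complementary event, $(\widetilde\sigma-2\widehat\sigma_Y)_+\le\sigma_Y/2$. To bound its probability, note that
$$\int_{L^2}^\infty S(x)\,dx=\mathbb E(X_1-L^2)_+\le\frac{\mathbb E(X_1^2)}{4L^2}\le\frac{\sigma_X}4.$$
By the Cauchy–Schwarz inequality on $(0,L^2)$,
$$\sigma_X-\widehat\sigma_X=\int_0^\infty(S-\widehat S_X)(x)\,dx\le LE_X+\sigma_X/4.$$
So $\widehat\sigma_X<\sigma_X/2$ implies $E_X\ge1/(4L^2)$. By Markov's inequality this has probability at most $16L^4\,\mathbb E(E_X^2)$. Together, the three bounds complete the proof. ∎
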